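# Sklar's theorem with uniqueness for finitely supported discrete vectors

Claude

*Autonomous unpublished manuscript*

*AMS 2020 subject classifications:* 62H05, 62H17, 60E05, 62G05

*Keywords:* Discrete vector; Identifiability; Sklar's theorem; Shuffle; Empirical copula; Ergodicity

**Abstract.** A discrete random vector has infinitely many copulas. The usual remedies either select one by a rule that depends on the margins, or impose a parametric family that cannot fit every distribution. We show that neither concession is needed when each coordinate takes a given finite number of values. In every dimension, we construct a family of copulas that does not depend on the margins and has the least possible number of parameters. It contains a copula of every such distribution, and exactly one if all cells have positive probability. No such family exists if a coordinate takes infinitely many values. The members are singular, and may leave cells empty when combined with other margins. A second family contains the independence copula and leaves no cell empty under any positive margins. It fits every positive table, and almost every table uniquely. For $2\times l$ tables, uniqueness for all positive tables and the absence of empty cells are obtained together; for other formats this combination remains open. The corresponding empirical copulas converge uniformly a.s. under ergodicity, and the limit is the member that generated the data whenever that member is identified.

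## 1. Introduction

Let $\mathbf X$ be a discrete random vector of dimension $d\ge 2$, with cdf $F$ and marginal cdfs $\mathbf G=(G_1,\dots,G_d)$. Suppose that its $r$-th coordinate takes $k_r\ge2$ values, and call $\mathbf k=(k_1,\dots,k_d)$ the *format*. An increasing relabelling does not affect copulas, so we take these values to be $[k_r]=\{1,\dots,k_r\}$. Count data correspond to $k_r=\infty$.

A *table* is a probability mass function $p$ on the set of cells $[k_1]\times\dots\times[k_d]$. A table, or a margin, is *positive* if it charges all its cells. We write $\Pi$ for the independence copula, $M$ and $W$ for the bivariate Fréchet bounds, and $S$ for a uniform variable on $(0,1)$.

### 1.1. Copulas of a discrete vector

A copula $C$ is the cdf of a vector $\mathbf U$ with uniform margins on $[0,1]$; see Nelsen [15]. Given margins $\mathbf G$, let $T_{\mathbf G}(C)$ be the table of $\mathbf G^{-1}(\mathbf U)=(G_1^{-1}(U_1),\dots,G_d^{-1}(U_d))$. The copula $C$ is *associated with* a table $p$, of cdf $F$ and margins $\mathbf G$, if $T_{\mathbf G}(C)=p$, that is, if

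$$F=C\circ\mathbf G. \tag{1}$$

Sklar's theorem [19] provides such a copula. For continuous margins it is unique, so that (1) splits $F$ into two separate parameters. For discrete margins, (1) fixes $C$ only on a grid, and the grid moves with $\mathbf G$. The consequences are discussed by Marshall [12], Genest and Nešlehová [8] and Faugeras [6].

For a finite format, the tables with given positive margins form a polytope of dimension

$$N=\prod_{r=1}^d k_r-1-\sum_{r=1}^d(k_r-1). \tag{2}$$

This is the number of dependence parameters to be accounted for.

### 1.2. Earlier approaches

The first approach selects a copula by a rule, usually the distributional transform (Rüschendorf [18]) or its special case, the multilinear copula (Genest et al. [9]). Faugeras [5] proved that the resulting empirical copulas converge a.s. on the whole cube, for every ergodic discrete sample. The limit, however, is built from the jumps of $\mathbf G$. If it is discretized at other thresholds and the rule is applied again, a different copula is obtained in general.

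The second approach restricts $C$ to a parametric family, as with the tetrachoric and polychoric correlations (Pearson [17], Olsson [16]). For $2\times2$ tables this succeeds completely: a continuous, strictly ordered family running from $W$ to $M$ fits each positive table exactly once. For larger tables the standard families have fewer than $N$ parameters. Nasri and Rémillard [14] study identifiability in such models. They note that an identifiable smooth family has at most $N$ parameters, and that injectivity is hard to verify for several parameters because the margins are unknown.

The third approach gives up (1). Geenens [7] represents dependence by the table with uniform margins that has the same odds ratios; see also Lin [11]. This object is free of the margins, but it is not a copula of $\mathbf X$.

### 1.3. Sklar families

One may ask whether (1), uniqueness and complete generality can all be kept.

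**Definition 1.1.** A set of copulas is a *Sklar family* for the format $\mathbf k$ if it contains exactly one copula associated with each positive table of that format. It is *variation independent* if, in addition, $T_{\mathbf G}(C)$ is positive for every member $C$ and all positive margins $\mathbf G$.

The point is that a single set must serve all margins. In a Sklar family the copula is an identifiable parameter, and the model puts no restriction on the positive table. The parameter is also free of the margins: if the thresholds are moved and no cell becomes empty, the new table gives back the same copula. We know of no earlier construction of such a family beyond the $2\times2$ format.

### 1.4. Outline

Section 2 contains the key construction, for two coordinates. Section 3 proves the main result, Theorem 3.1: a Sklar family exists if and only if the format is finite. The family constructed there has $N$ parameters, which are linear functions of the table.

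That family does not contain $\Pi$ and is not variation independent. Theorem 3.2 derives from it a family that contains $\Pi$ and gives positive tables for all positive margins, with uniqueness outside a Lebesgue null set of tables. For the format $(2,l)$, Proposition 3.3 removes the null set. We do not know whether it can be removed for any other format. Proposition 3.4 gives an obstruction for three binary variables. Section 4 treats empirical copulas and concordance measures under the ergodicity assumption of [5].

Our copulas are shuffles in the sense of Mikusiński et al. [13]. Laying out the cells of a table as diagonal segments goes back at least to Carley [2], whose extremal extensions depend on the margins. What is new here is an arrangement of $N+1$ segments that a grid can cut into a positive table in only one way. The proof counts sign changes, in the spirit of the theory of Chebyshev systems [10].

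## 2. A rigid shuffle for two coordinates

Fix integers $k,l\ge2$ and put $n=(k-1)(l-1)$. In a cell $(i,j)\in[k]\times[l]$, we call $i$ the *column* and $j$ the *row*.

### 2.1. Construction

For $c\in[l]$, define the *class* of $c$ in column $i$ by

$$\kappa_1(c)=\lfloor c/2\rfloor,\qquad \kappa_i(c)=c\quad(1<i<k),\qquad \kappa_k(c)=\lceil c/2\rceil .$$

Thus the first column groups $[l]$ into $\{1\},\{2,3\},\{4,5\},\dots$, and the last column groups it into $\{1,2\},\{3,4\},\dots$. Consider $k$ sequences of elements of $[l]$, called *blocks*:

- Block $1$ lists the odd integers smaller than $l$ in increasing order, followed by $l$.
- For $1<i<k$, block $i$ is $(1,\dots,l)$ if $i$ is odd, and $(l,\dots,1)$ if $i$ is even.
- If $k$ is odd, block $k$ lists the odd elements of $[l]$ in increasing order. If $k$ is even, it lists $l$, followed by the even integers smaller than $l$ in decreasing order.

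Each block begins with the last letter of the preceding one. Concatenate the blocks, writing each such common letter only once. This gives a word $w_0w_1\cdots w_n$, since

$$(\lfloor l/2\rfloor+1)+(k-2)l+\lceil l/2\rceil-(k-1)=n+1 .$$

We call $m\in\{0,\dots,n\}$ a *position* and $w_m$ its *colour*. Block $i$ occupies the positions $m_{i-1},\dots,m_i$, where $m_0=0$ and $m_k=n$. By construction,

$$m\mapsto\kappa_i(w_m)\ \text{ is a bijection from }\{m_{i-1},\dots,m_i\}\text{ onto }\kappa_i([l]). \tag{3}$$

Let $m(i,j)$ be the position of block $i$ whose colour has class $\kappa_i(j)$. Let $\Delta_n$ be the simplex of probability vectors $\theta=(\theta_0,\dots,\theta_n)$. To a $k\times l$ table $q$ we attach the point $\theta(q)\in\Delta_n$ given by

$$\theta_m(q)=\sum_{(i,j):\,m(i,j)=m}q_{ij}. \tag{4}$$

Now let $\theta\in\Delta_n$ be arbitrary. Put $t_m=\theta_0+\dots+\theta_{m-1}$ and $L_m=[t_m,t_{m+1})$. We sort the intervals $L_m$ by colour. Intervals of an odd colour keep their order and orientation, and those of an even colour have both reversed. Formally, let

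$$A_m=\{a: w_a<w_m\}\cup\{a: w_a=w_m,\ (-1)^{w_m}(a-m)>0\},$$

and for $s\in L_m$ set

$$\psi_\theta(s)=\sum_{a\in A_m}\theta_a+\begin{cases}s-t_m,& w_m\text{ odd},\\ t_{m+1}-s,& w_m\text{ even}.\end{cases} \tag{5}$$

The map $\psi_\theta$ preserves Lebesgue measure. Let $B_\theta$ be the copula of $(S,\psi_\theta(S))$. Ordering subintervals of $[0,1]$ according to their images under $\psi_\theta$ will be called the *$\psi$-order*.

For example, if $k=l=3$, the word is $1,3,2,1,3$ and

$$\theta(q)=(q_{11},\ q_{12}+q_{13}+q_{23},\ q_{22},\ q_{21}+q_{31}+q_{32},\ q_{33}).$$

The $\psi$-order is $L_0,L_3,L_2,L_1,L_4$, and only $L_2$ is reversed.

### 2.2. Existence

Call the cell $(i,j)$ *displaced* if $j\ne w_{m(i,j)}$. This can happen only in columns $1$ and $k$. Order the cells by their position $m(i,j)$, and then by their column. If a tie remains, exactly one of the two tied cells is displaced. Put it first if the column is $1$, and last if the column is $k$. This defines a total order $\prec$ on $[k]\times[l]$, which depends only on the format.

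**Lemma 2.1.** *Let $q$ be any $k\times l$ table, with margins $G_1,G_2$. Let $Q:(0,1)\to[k]\times[l]$ be its quantile function for the order $\prec$. Then*

$$\big(G_1^{-1}(S),\,G_2^{-1}(\psi_{\theta(q)}(S))\big)=Q(S)\quad a.s.$$

*In particular, $B_{\theta(q)}$ is associated with $q$.*

**Proof.** By (4), the interval on which $Q=(i,j)$ lies in $L_{m(i,j)}$, up to its endpoints. Give the cell the colour of that position. A nondecreasing function of a uniform variable is a.s. the quantile transform of its own law. So it suffices to show that columns are nondecreasing in the order $\prec$, and that rows are nondecreasing in the $\psi$-order. The first assertion follows from $m(i,j)\le m_i\le m(i+1,j')$.

For the second, fix a colour $c$. By (3), a displaced cell of column $1$ is the $\prec$-first cell of its colour, and a displaced cell of column $k$ is the $\prec$-last. If $c$ is odd, their rows are $c-1$ and $c+1$ respectively. If $c$ is even, their rows are $c+1$ and $c-1$, but $\psi$ reverses the order. In both cases, the rows of the cells of colour $c$ read as follows in the $\psi$-order: possibly one $c-1$, then $c$'s, then possibly one $c+1$.

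A decrease could therefore only come from a cell of colour $c$ and row $c+1$, followed by a cell of colour $c+1$ and row $c$. Both would lie in the same column, namely $1$ if $c$ is even and $k$ if $c$ is odd. The block of that column would then contain two colours of the same class, contrary to (3). □

### 2.3. Uniqueness

Fix $\theta\in\Delta_n$ and positive margins $G_1,G_2$. A point $s\in L_m$ has position $m$, colour $w_m$, column $G_1^{-1}(s)$ and row $G_2^{-1}(\psi_\theta(s))$. A *piece* is a set of positive length consisting of all points with a given position, column and row. Pieces are intervals, because column and row are monotone on each $L_m$. The mass of a cell under $T_{\mathbf G}(B_\theta)$ is the total length of its pieces.

**Lemma 2.2.** *Let $1\le h<k$. Suppose that every row contains a piece with column $\le h$ and a piece with column $>h$. Then a piece with column $i$, row $j$ and colour $c$ satisfies*

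$$\lfloor c/2\rfloor=\lfloor j/2\rfloor\ \text{ if } i\le h,\qquad \lceil c/2\rceil=\lceil j/2\rceil\ \text{ if } i>h .$$

**Proof.** Define the *phase* of the piece as the even element of $\{c-1,c\}$ if $i\le h$, and as the odd element otherwise. In the $\psi$-order, columns are nondecreasing within an odd colour and nonincreasing within an even colour. In both cases the phase $c-1$ precedes the phase $c$. Hence the phase is nondecreasing along the whole $\psi$-order, with values in $\{0,\dots,l\}$.

The $l$ rows are consecutive in this order, and each contains phases of both parities. So the phase increases by at least $1$ inside each row, and by at most $l$ in total. It follows that the phases in row $j$ are exactly $j-1$ and $j$. Finally, the even element of $\{c-1,c\}$ is $2\lfloor c/2\rfloor$ and the odd one is $2\lceil c/2\rceil-1$, and likewise for $j$. □

**Proposition 2.3.** *If $q$ is a positive $k\times l$ table and $B_\theta$ is associated with $q$, then $\theta=\theta(q)$.*

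**Proof.** Lemma 2.2 applies for every $h$. Use $h=1$ for the first column, $h=k-1$ for the last, and both $h=i-1$ and $h=i$ for any other column $i$. This shows that a piece of colour $c$ in the cell $(i,j)$ satisfies

$$\kappa_i(c)=\kappa_i(j). \tag{6}$$

Since $q$ is positive, each column therefore contains a piece of each of its classes.

We claim that all pieces of column $i$ have position at least $m_{i-1}$. This is clear for $i=1$. Suppose it holds for some $i<k$. Column $i$ contains a piece of class $\kappa_i(w_{m_i})$, and by (3) this piece has position at least $m_i$. The pieces of column $i+1$ lie to its right, which proves the claim. The same induction, run from column $k$ downwards, shows that all pieces of column $i$ have position at most $m_i$.

Thus column $i$ lies within block $i$. By (3) and (6), all pieces of the cell $(i,j)$ have position $m(i,j)$. Summing their lengths gives (4). □

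**Remark 1.** The orientations in (5) are essential. In the $3\times3$ example, if $L_2$ were not reversed, every positive table would also be produced by the second parameter

$$(q_{11},\ q_{12}+q_{13}+q_{23},\ q_{21}+q_{22}+q_{32},\ q_{31},\ q_{33}).$$

We shall also need a version of Proposition 2.3 on the boundary $\partial\Delta_n$, where some $\theta_m$ vanishes.

**Proposition 2.4.** *Let $k\ge3$, and let $q$ be a $k\times l$ table with exactly one empty cell. Then there is at most one $\theta\in\partial\Delta_n$ such that $B_\theta$ is associated with $q$.*

**Proof.** See the Appendix. □

## 3. Sklar families in arbitrary dimension

### 3.1. Sklar's theorem with uniqueness

Let $\mathbf k$ be a finite format. Put $E_r=[k_1]\times\dots\times[k_r]$ and $K_r=k_1\cdots k_r$. We order the sets $E_r$ recursively, starting with the natural order on $E_1$. Once $E_{r-1}$ is ordered, identify it with $[K_{r-1}]$. Then $E_r$ becomes a $K_{r-1}\times k_r$ array, and we give it the order $\prec$ of Section 2.2.

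For a table $p$ and $2\le r\le d$, let $p^{(r)}$ be the law of the first $r$ coordinates, viewed as a $K_{r-1}\times k_r$ table. Set

$$n_r=(K_{r-1}-1)(k_r-1),\qquad \Theta=\prod_{r=2}^d\Delta_{n_r},\qquad \boldsymbol\theta(p)=\big(\theta(p^{(2)}),\dots,\theta(p^{(d)})\big).$$

The map $p\mapsto\boldsymbol\theta(p)$ is linear. Since $n_r=K_r-K_{r-1}-(k_r-1)$, the dimension of $\Theta$ is the number $N$ in (2).

For $\boldsymbol\theta=(\theta^{(2)},\dots,\theta^{(d)})\in\Theta$, let $\psi_r$ be the map (5) for the format $(K_{r-1},k_r)$ and the parameter $\theta^{(r)}$. Let $\psi_1$ be the identity, and define $C_{\boldsymbol\theta}$ as the copula of

$$\big(\psi_1(S),\psi_2(S),\dots,\psi_d(S)\big). \tag{7}$$

**Theorem 3.1.** *Let $d\ge2$ and $2\le k_r\le\infty$ for all $r$. A Sklar family for the format $\mathbf k$ exists if and only if every $k_r$ is finite. In that case $\{C_{\boldsymbol\theta}:\boldsymbol\theta\in\Theta\}$ is one. More precisely:*

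*(i) for every table $p$, the copula $C_{\boldsymbol\theta(p)}$ is associated with $p$;*

*(ii) if $p$ is positive and $C_{\boldsymbol\theta}$ is associated with $p$, then $\boldsymbol\theta=\boldsymbol\theta(p)$;*

*(iii) for all $\boldsymbol\theta,\boldsymbol\eta\in\Theta$,*

$$\|C_{\boldsymbol\theta}-C_{\boldsymbol\eta}\|_\infty\le (N/2+2d)\max_r\|\theta^{(r)}-\eta^{(r)}\|_1 .$$

**Proof.** Let the format be finite, and let $p$ have margins $\mathbf G$. Let $Q_r$ be the quantile function of the law of the first $r$ coordinates, for the order on $E_r$. Given $\boldsymbol\theta\in\Theta$, consider the statement

$$\big(G_1^{-1}(\psi_1(S)),\dots,G_r^{-1}(\psi_r(S))\big)=Q_r(S)\quad\text{a.s.} \tag{$H_r$}$$

Clearly $(H_1)$ holds. If $(H_{r-1})$ holds, the left side of $(H_r)$ equals $(Q_{r-1}(S),G_r^{-1}(\psi_r(S)))$. This is the discretization of the bivariate copula $B_{\theta^{(r)}}$ by the two margins of $p^{(r)}$. By Lemma 2.1, $(H_r)$ then holds as soon as $\theta^{(r)}=\theta(p^{(r)})$. Induction gives (i).

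For (ii), suppose it has been shown that $\theta^{(a)}=\theta(p^{(a)})$ for $2\le a<r$. Then $(H_{r-1})$ holds. Since $C_{\boldsymbol\theta}$ is associated with $p$, the preceding paragraph shows that $B_{\theta^{(r)}}$ is associated with $p^{(r)}$. This table is positive, so $\theta^{(r)}=\theta(p^{(r)})$ by Proposition 2.3.

For (iii), take $\theta,\eta\in\Delta_n$ and put $\delta=\|\theta-\eta\|_1$. Corresponding partial sums of $\theta$ and $\eta$ differ by at most $\delta/2$. So the points whose positions differ under $\theta$ and $\eta$ have total length at most $n\delta/2$. At all other points, (5) gives $|\psi_\theta-\psi_\eta|\le\delta$. As $\psi_\theta(S)$ is uniform, the events $\{\psi_\theta(S)\le u\}$ and $\{\psi_\eta(S)\le u\}$ differ with probability at most $n\delta/2+2\delta$. Summing over the coordinates of (7) gives (iii).

Finally, suppose that $k_1=\infty$, say, and that a Sklar family exists. Take a positive table $p$ and a fixed value $\mathbf y$ of the last $d-2$ coordinates. Obtain $\tilde p$ by adding $\varepsilon$ to the cells $(1,1,\mathbf y)$, $(2,2,\mathbf y)$ and subtracting it from $(1,2,\mathbf y)$, $(2,1,\mathbf y)$. For small $\varepsilon>0$, the tables $p$ and $\tilde p$ are positive, distinct, and have the same margins. Their members in the family are therefore distinct.

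Now merge the first two categories of the first coordinate. Both tables become the same positive table, which after relabelling is again of format $\mathbf k$. Both members are associated with it, a contradiction. □

**Remark 2.** For fixed positive margins, a Sklar family is mapped by $T_{\mathbf G}$ onto a set of dimension $N$. Hence no Sklar family is a locally Lipschitz image of fewer than $N$ real parameters.

**Remark 3.** The construction agrees with the continuous theory in the limit. If $p=T_{\mathbf G}(C)$ for an arbitrary copula $C$, then $C$ and $C_{\boldsymbol\theta(p)}$ coincide on the grid. Copulas are $1$-Lipschitz in each variable, so $\|C_{\boldsymbol\theta(p)}-C\|_\infty\le\sum_r\max_x P(X_r=x)$.

### 3.2. A family centred at independence

The copulas $C_{\boldsymbol\theta}$ are singular, and each gives a positive table only for some margins. We now use the boundary $\partial\Theta$ to obtain copulas that can be combined with any margins. Label the coordinates so that $k_1\ge k_2$, and set

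$$\mathcal D=\big\{(1-t)\Pi+t\,C_{\boldsymbol\theta}:\ 0\le t<1,\ \boldsymbol\theta\in\partial\Theta\big\}.$$

This family also has $N$ parameters, and it contains $\Pi$. For a table $p$, let $\pi$ be the product of its margins.

**Theorem 3.2.** *Let the format be finite.*

*(i) For every $D\in\mathcal D$ and all positive margins $\mathbf G$, the table $T_{\mathbf G}(D)$ is positive.*

*(ii) Every positive table $p$ has an associated copula in $\mathcal D$. Every such copula has*

$$t=t(p):=1-\min_{\mathbf x}\frac{p(\mathbf x)}{\pi(\mathbf x)} . \tag{8}$$

*(iii) This copula is unique if $p=\pi$, or if the minimum in (8) is attained at a single cell. In particular, it is unique for Lebesgue-almost every table.*

**Proof.** Fix positive margins $\mathbf G$. Let $\mathcal P$ be the polytope of tables with these margins. Its relative interior consists of the positive tables. Write $T(\boldsymbol\theta)=T_{\mathbf G}(C_{\boldsymbol\theta})$. A member of $\mathcal D$ has the table $(1-t)\pi+tT(\boldsymbol\theta)$, which gives (i).

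We first show that

$$T(\partial\Theta)=\partial\mathcal P. \tag{9}$$

If $p$ is positive, all coordinates of $\boldsymbol\theta(p)$ are positive. So Theorem 3.1(ii) gives $T(\partial\Theta)\subset\partial\mathcal P$.

For the other inclusion we use the Brouwer degree [4, Chapter 1]. By Theorem 3.1, $T:\Theta\to\mathcal P$ is continuous, and $p\mapsto\boldsymbol\theta(p)$ is an affine right inverse of $T$. Both polytopes have dimension $N$, so $T$ is an invertible affine map near $\boldsymbol\theta(\pi)$. This point is the only preimage of $\pi$. Hence the degree of $T$ at $\pi$ is $\pm1$.

Suppose that some $q\in\partial\mathcal P$ is not in $T(\partial\Theta)$. The half-line from $\pi$ through $q$ meets $\partial\mathcal P$ only at $q$, so it avoids $T(\partial\Theta)$. The degree is then constant along this half-line. But it vanishes outside $\mathcal P$, a contradiction. This proves (9).

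Let $p\in\mathcal P$ be positive. If $p=(1-t)\pi+tq$ with $q\in\partial\mathcal P$, then $\min p/\pi=1-t$, which gives (8). If $p=\pi$, then $t=0$ and the copula is $\Pi$. Otherwise $0<t(p)<1$, and necessarily

$$q=\pi+(p-\pi)/t(p).$$

This is indeed an element of $\partial\mathcal P$, and its empty cells are the minimizers in (8). So (ii) follows from (9).

For (iii), suppose that $q$ has a single empty cell and that $T(\boldsymbol\theta)=q$ with $\boldsymbol\theta\in\partial\Theta$. The tables $q^{(r)}$ are positive for $r<d$. As in the proof of Theorem 3.1(ii), it follows that $\theta^{(r)}=\theta(q^{(r)})$ for $r<d$, and that $B_{\theta^{(d)}}$ is associated with $q^{(d)}$. The components with $r<d$ are interior points, so $\theta^{(d)}\in\partial\Delta_{n_d}$.

If $K_{d-1}\ge3$, Proposition 2.4 determines $\theta^{(d)}$. Otherwise the format is $(2,2)$. Then $\partial\Theta$ has two points, whose copulas are $M$ and $W$, and these give different tables.

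Finally, a tie between cells $\mathbf x\neq\mathbf x'$ in (8) means that $p(\mathbf x)\pi(\mathbf x')=p(\mathbf x')\pi(\mathbf x)$. This polynomial equation in $p$ fails when $\mathbf x$ is the only empty cell. Its solutions therefore form a null set in the simplex of tables. □

**Remark 4.** The coefficient $t(p)$ vanishes exactly under independence. Within $\mathcal D$ it is always identified, and it is the same for all positive margins. For $2\times2$ tables it is the absolute value of Cole's coefficient [3].

The exceptional set in (iii) is a null set of tables. We do not claim that, for given margins, it comes from a null set of parameters.

### 3.3. Binary coordinates

When one of two coordinates is binary, no exceptional set is needed. Let $Z,\varepsilon$ be independent standard normal variables, with cdf $\Phi$. For a polynomial $P$, let $R_P$ be the copula of $(\varepsilon-P(Z),Z)$. Linear polynomials give the nondegenerate Gaussian copulas, so the next result extends Pearson's construction.

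**Proposition 3.3.** *For $2\le l<\infty$, the set $\{R_P:\deg P<l,\ P(0)=0\}$ is a variation independent Sklar family for the format $(2,l)$.*

**Proof.** Each $R_P$ has a positive density, so it gives positive tables for all positive margins. Fix a positive second margin with masses $b_1,\dots,b_l$. Let $I_1,\dots,I_l$ be the consecutive open intervals with these standard normal masses. For a polynomial $Q$ of degree less than $l$, put

$$\Lambda_j(Q)=\int_{I_j}\Phi(Q(z))\,d\Phi(z),\qquad j\in[l].$$

The copula $R_P$ is associated with a positive table $q$ having this second margin if and only if $\Lambda(x+P)=(q_{11},\dots,q_{1l})$ for some real $x$. It therefore suffices to show that the continuous map $\Lambda$ is a bijection onto the box $\prod_j(0,b_j)$.

If $\Lambda(Q)=\Lambda(Q')$, then $Q-Q'$ has a zero in each $I_j$, so $Q=Q'$. By invariance of domain, the image of $\Lambda$ is open.

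Suppose that $\|Q_\nu\|\to\infty$. Along a subsequence, $Q_\nu/\|Q_\nu\|$ tends to a nonzero polynomial, which has no zero in some $I_j$. Then $\Lambda_j(Q_\nu)$ tends to $0$ or to $b_j$. Hence the image is also closed in the box, and so it is the whole box. □

A matrix of tetrachoric correlations need not be positive semidefinite. The next result shows that no variation independent replacement of the Gaussian family avoids this kind of incompatibility. A related phenomenon for marginal log-linear parameters is studied by Bergsma and Rudas [1].

**Proposition 3.4.** *For each pair among three coordinates, choose a variation independent Sklar family for the format $(2,2)$. Then there is a positive $2\times2\times2$ table whose three pair copulas in these families are not the bivariate margins of any copula.*

**Proof.** Two distinct members of such a family cannot agree at a point of $(0,1)^2$, since they would share a positive table. By connectedness, the family is strictly ordered on $(0,1)^2$. Its pointwise supremum is $M$, and it is not attained there. Consequently, if a sequence of members tends to $M$ at one interior point, it eventually exceeds each fixed member, and so it tends to $M$ everywhere.

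Let $p$ be the law of $(\max(X_2,X_3),X_2,X_3)$, with $X_2,X_3$ independent and uniform on $\{1,2\}$. Put $p_\epsilon=(1-\epsilon)p+\epsilon\pi$. As $\epsilon\downarrow0$, the copulas of the pairs $(1,2)$ and $(1,3)$ tend to $M$ at $(1/4,1/2)$, and hence everywhere.

Suppose that for each $\epsilon$ the three pair copulas were those of a single vector $(U_1,U_2,U_3)$. Then $U_1-U_2$ and $U_1-U_3$ would tend to $0$ in probability. So $P(U_2\le1/2,U_3\le1/2)$ would tend to $1/2$, whereas it equals $1/4$ for every $\epsilon$. □

## 4. Consistency of empirical copulas and concordance measures

Let $\mathbf X_1,\mathbf X_2,\dots$ have a common table $p$ of finite format, and let $p_\nu$ be the empirical table of the first $\nu$ observations. As in [5], we assume only that the sample is ergodic, in the sense that $p_\nu\to p$ a.s.

**Corollary 4.1.** *(i) The copula $\hat C_\nu=C_{\boldsymbol\theta(p_\nu)}$ is associated with $p_\nu$, and*

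$$\|\hat C_\nu-C_{\boldsymbol\theta(p)}\|_\infty\le(N/2+2d)\,\|p_\nu-p\|_1\to0\quad a.s.$$

*If $p=T_{\mathbf G}(C_{\boldsymbol\theta})$ for unknown $\boldsymbol\theta$ and $\mathbf G$, and $p$ is positive, the limit is $C_{\boldsymbol\theta}$.*

*(ii) Suppose that $p$ is positive and has a unique associated copula $D\in\mathcal D$. Almost surely, $p_\nu$ has an associated copula $\hat D_\nu\in\mathcal D$ for all large $\nu$, and $\|\hat D_\nu-D\|_\infty\to0$ for every such choice.*

**Proof.** Each $\theta(p^{(r)})$ is obtained by grouping the cells of $p$, and grouping does not increase the $l_1$ distance. So (i) follows from Theorem 3.1.

For (ii), work on the event $p_\nu\to p$. Eventually $p_\nu$ is positive, so $\hat D_\nu$ exists by Theorem 3.2. Its parameters lie in the compact set $[0,1]\times\partial\Theta$, and $t(p_\nu)\to t(p)<1$. By Theorem 3.1(iii), every subsequence has a further subsequence that converges uniformly to a member of $\mathcal D$. Passing to the limit in (1) shows that this member is associated with $p$. Hence it is $D$. □

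For $d=2$, Kendall's $\tau$ and Spearman's $\rho$ are continuous under uniform convergence of copulas [15]. So in the identified cases above, their values at $\hat C_\nu$ or $\hat D_\nu$ converge a.s. to their values at the generating copula, which do not involve $\mathbf G$. By contrast, the limit in Corollary 4.1 of [5] depends in general on the margins.

**Remark 5.** As with the polychoric correlation, identification is relative to the chosen family. Since our families fit every positive table, a positive table gives no evidence for or against that choice.

## Appendix

**Proof of Proposition 2.4.** Let $(i_0,j_0)$ be the empty cell of $q$. The margins of $q$ are positive. Let $\theta\in\partial\Delta_n$ be such that $B_\theta$ is associated with $q$.

*Step 1: counting pieces.* Each of the $k-1$ column thresholds and $l-1$ row thresholds cuts the interior of at most one interval $L_m$, at one point. Hence

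$$kl-1\le\#\{\text{pieces}\}\le\#\{m:\theta_m>0\}+k+l-2\le n+k+l-2=kl-1 .$$

Equality holds throughout. So exactly one position $\mu$ has $\theta_\mu=0$, and each nonempty cell is a single piece. Moreover, every threshold cuts the interior of some $L_m$, and no two cut at the same point. In particular:

$(*)$ In the $\psi$-order, the last piece of row $j$ and the first piece of row $j+1$ have the same position and the same column.

Let $V_i$ be the set of positions that have a piece in column $i$.

*Step 2: the classes in each column.* We prove the following claim. There are a column $i_*$ and a class $\gamma$, depending only on $(i_0,j_0)$, such that each $V_i$ contains exactly one position of each class of column $i$, except that $V_{i_*}$ contains none of class $\gamma$. Moreover, the class of the piece in each nonempty cell depends only on that cell and on $(i_0,j_0)$.

*Case $1<i_0<k$.* Lemma 2.2 applies for all $h$, so (6) holds. The two pieces in $(*)$ have the same colour. They must therefore lie in column $1$ if $j$ is even, and in column $k$ if $j$ is odd. Thus two cells of the same class in the same column share a position. The claim holds with $(i_*,\gamma)=(i_0,j_0)$.

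*Case $i_0=1$.* Lemma 2.2 applies for $2\le h<k$. So (6) holds in the columns $i\ge3$, and the pieces in columns $1$ and $2$ satisfy $\kappa_1(c)=\kappa_1(j)$. The two pieces in $(*)$ then lie in column $k$ if $j$ is odd, and in column $1$ or $2$ if $j$ is even. This settles the columns $i\ge3$.

For even $j<l$, list the pieces of rows $j,j+1$ in columns $1,2$ in the $\psi$-order. Those of colour $j$ come first, with nonincreasing columns. Those of colour $j+1$ follow, with nondecreasing columns. Together with $(*)$, this leaves only the following sequences of columns, where the bar separates the two rows.

- If $j_0\notin\{j,j+1\}$, the sequence is $(2,1\,|\,1,2)$. The outer pieces have colours $j$ and $j+1$, and the inner pieces share a position.
- If $j_0=j$, it is $(2\,|\,2,1)$. The two pieces in column $2$ share a position of colour $j$.
- If $j_0=j+1$, it is $(1,2\,|\,2)$. The two pieces in column $2$ share a position of colour $j+1$.

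If a row $j$ is alone in its $\kappa_1$-class, its pieces in columns $1$ and $2$ have colour $j$. The claim follows. If $j_0$ is alone in its $\kappa_1$-class, then $(i_*,\gamma)=(1,\kappa_1(j_0))$. Otherwise $i_*=2$, and $\gamma$ is the other element of that class.

*Case $i_0=k$.* This is the mirror image of the preceding case. Lemma 2.2 applies for $1\le h\le k-2$. Columns $k$ and $k-1$ take the roles of columns $1$ and $2$, the map $\kappa_k$ takes the role of $\kappa_1$, and the pairs of rows are $\{j,j+1\}$ with $j$ odd.

*Step 3: the empty position is unique.* Delete the position $\mu$ and renumber the others $0,\dots,n-1$. The sets $V_1,\dots,V_k$ become successive integer intervals $R_1,\dots,R_k$ covering this range. By Step 1, each begins at the last element of the preceding one. By Step 2 their sizes are known, so

$$R_i=\begin{cases}[m_{i-1},\,m_i],& i<i_*,\\ [m_{i-1},\,m_i-1],& i=i_*,\\ [m_{i-1}-1,\,m_i-1],& i>i_*.\end{cases}$$

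Hence $\mu$ determines the sets $V_i$. By Step 2 it then determines the position of every nonempty cell, and therefore $\theta$.

Suppose that two solutions have empty positions $\mu<\mu'$. Their shortened words agree outside $H=\{\mu,\dots,\mu'-1\}$. At $a\in H$ they read $w_{a+1}$ and $w_a$ respectively.

Suppose that $R_i\cap H=\{a,\dots,b\}$ is nonempty. Both shortened words show the same classes on $R_i$, each exactly once. Cancelling the common terms gives $\kappa_i(w_a)=\kappa_i(w_{b+1})$. By (3), the positions $a$ and $b+1$ cannot both lie in block $i$. This has three consequences.

- The index $i$ is not $i_*$.
- If $i>i_*$, then $a=m_{i-1}-1$, so $H$ also meets $R_{i-1}$.
- If $i<i_*$, then $b=m_i$, so $H$ also meets $R_{i+1}$.

The nonempty set $H$ meets some $R_i$. By the last two points it then meets $R_{i_*}$, which contradicts the first. □
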